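# Coreset MCMC converges when the full-data chain mixes

Claude

*Autonomous unpublished manuscript*

## Abstract

Coreset MCMC learns the weights of a Bayesian coreset from Markov chains that target the current coreset posterior. Its existing convergence theorem needs one Markov step to be informative about every direction in weight space, from every state and at every feasible weight vector. We show that mixing is needed only for the chain that targets the true posterior. The reason is that the progress of the weight updates bounds the KL divergence between the simulated trajectory and a full-data MCMC trajectory. With an exact coreset and full-data gradients, this divergence is finite over an infinite horizon. Ergodicity with no rate then gives almost sure linear convergence of the weights, and the draws inherit the central limit theorems of full-data MCMC. With subsampled gradients, geometric ergodicity recovers the original error bound, with different constants. Without an exact coreset, we obtain an oracle inequality for the trajectory. The results use a one-step sensitivity condition, which we verify for Gibbs and lazy Metropolis–Hastings kernels. It holds with an absolute constant when the gradient is evaluated at the proposals.

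## 1 INTRODUCTION

Each step of Markov chain Monte Carlo (MCMC) for a Bayesian posterior usually requires a pass over the data. A *Bayesian coreset* avoids this cost by substituting a small weighted subset (Huggins et al., 2016; Campbell and Beronov, 2019). Good coresets exist in many models (Naik et al., 2022; Campbell, 2024), but their weights must be learned. *Coreset MCMC* (Chen and Campbell, 2024) alternates a Markov step on the current coreset posterior with a stochastic gradient step on the weights.

Chen and Campbell prove that the weights converge when there is a unique exact coreset, the gradient noise is bounded, and a uniform mixing condition holds. That condition asks a certain expected covariance matrix to be positive definite after one step, uniformly over states and weights. They describe their assumptions as representative, and the mixing condition does fail in simple cases. It fails when the coreset size exceeds the dimension spanned by the log-likelihoods, as in their own Gaussian example. It also fails for single-site Gibbs sampling on $d$ binary variables when the coreset has more than $d$ points. The later analysis of the Hot DoG optimizer (Chen et al., 2025) gives a squared error of $O(t^{-1/2})$, and again assumes an exact coreset and a mixing condition. Both theorems concern the weights rather than the draws.

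General theory does not remove the difficulty. Standard results for stochastic approximation with controlled Markov noise assume good ergodic behaviour of the whole kernel family, at least on compact parameter sets (Benveniste et al., 1990; Andrieu et al., 2005; Karimi et al., 2019; see Bouchard-Côté et al., 2024). Adaptive MCMC theory relies on containment or a relaxation of it (Roberts and Rosenthal, 2007; Fort et al., 2011). Yet a badly weighted coreset posterior can be multimodal or heavy-tailed when the true posterior is neither.

This work replaces uniform mixing by ergodicity of the full-data chain alone. Either the simulated chain behaves like the full-data chain, in which case it explores and the weights improve, or it behaves differently, in which case the gradient detects the difference and the weights again improve. This yields convergence with full-data gradients (Theorem 3.4) and with subsampling (Theorem 3.6), without uniqueness of the optimal weights. It also yields guarantees for the draws, including when no exact coreset exists (Theorem 3.7). All three theorems cover the original algorithm. They also cover a variant that evaluates gradients at Metropolis proposals. For this variant, an exact coreset is enough for convergence in every continuous model on $\mathbb R^d$ (Corollary 3.10).

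Several ingredients are borrowed. Richter et al. (2020) observed that a covariance estimator of this kind is the gradient of a sample variance. The one-step descent inequality is standard in online learning (Cesa-Bianchi et al., 1996; Zinkevich, 2003), and freezing the weights over a block is standard in adaptive filtering (Sondhi and Mitra, 1976). Bounding a learner's error on its own trajectory is the main idea of interactive imitation learning (Ross et al., 2011; Cohen et al., 2022). Dupuis et al. (2016) bound simulation errors by path-space KL divergence, and Andrieu et al. (2015) combine Lyapunov functions for a chain and its parameter. Rejected proposals were put to use by Frenkel (2004), and Conrad et al. (2016) refine a surrogate likelihood near proposals. To our knowledge, the reduction of Coreset MCMC convergence to mixing of a single kernel is new.

## 2 BACKGROUND

Let $\ell_1,\dots,\ell_N$ be real-valued log-likelihoods on $\Theta$ and let $\pi_0$ be a prior. The coreset consists of the first $M$ points, with weights in a closed convex set $\mathcal W\subseteq\mathbb R^M$. Write
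$$\ell=\sum_{i=1}^N\ell_i,\qquad \ell_w=\sum_{m=1}^M w_m\ell_m,\qquad h_w=\ell_w-\ell .$$
The posterior is $\pi\propto e^{\ell}\pi_0$, and the coreset posterior is $\pi_w\propto e^{\ell_w}\pi_0$, assumed proper for $w\in\mathcal W$. We remove a null set from $\Theta$ so that any linear combination of the $\ell_i$ that is almost everywhere constant is constant.

Given $K\ge2$ points in $\Theta$, collected in $x$, let $\langle f,f'\rangle_x$ be the sample covariance of two functions at these points, with divisor $K-1$. For a uniform subsample $\mathcal S$ of $S$ data indices, the Coreset MCMC gradient has coordinates
$$g_m(w,x,\mathcal S)=\Big\langle \ell_m,\ \ell_w-\frac NS\sum_{i\in\mathcal S}\ell_i\Big\rangle_x .$$
Define also
$$G(x)=\big[\langle\ell_m,\ell_{m'}\rangle_x\big]_{m,m'\le M},\qquad v_w(x)=\langle h_w,h_w\rangle_x .$$

Learning rates $\gamma_t>0$ are deterministic and nonincreasing. Put $\rho_\lambda(\tau,t)=\exp(-\lambda\sum_{u=\tau+1}^{t-1}\gamma_u)$. Chen and Campbell (2024) assume that $h_{w^\star}$ is constant for a unique $w^\star\in\mathcal W$. They also assume that, after one Markov step from any state and at any weights,
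$$\mathbb E\,G\succeq\lambda I,\qquad \mathbb E\,G^2\preceq\bar\lambda I,\tag{1}$$
and that subsampling adds at most $\sigma^2$ to $\mathbb E\|g\|^2$. For $\gamma_1\le\lambda/\bar\lambda$, they prove
$$\mathbb E\|w_t-w^\star\|^2\le\rho_\lambda(0,t)\|w_1-w^\star\|^2+\sigma^2\sum_{\tau=1}^{t-1}\gamma_\tau^2\rho_\lambda(\tau,t).\tag{2}$$

We use the chain rule and the data processing inequality for the KL divergence, Pinsker's inequality, and the Donsker–Varadhan inequality (see Dupuis and Ellis, 1997)
$$\mathbb E_\mu F\le \mathrm{KL}(\mu\|\mu')+\log\mathbb E_{\mu'}e^F,\tag{3}$$
valid when $F$ is bounded below or $\mu$-integrable. Total variation is $\mathrm{TV}(\mu,\mu')=\sup_A|\mu(A)-\mu'(A)|$.

## 3 CORESET MCMC

### 3.1 Setup

We let the Markov state $x$ belong to a standard Borel space and carry $K$ *evaluation points*, which define $\langle\cdot,\cdot\rangle_x$. Let $P_w$ be the transition kernel at weights $w$, and let $P_\star$ be the same sampler run on the full data. Define
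$$e(w,x)=\int v_w(x')\,P_w(x,\mathrm dx').$$
This is the expected sample variance of the log-likelihood error after one step.

We call $P_\star$ *ergodic* if it has an invariant law $\Pi$ and $\mathrm{TV}(P_\star^n(x,\cdot),\Pi)\to0$ for every $x$. We call it *geometrically ergodic* with function $V_0\ge1$ if, for some $c<\infty$ and $r<1$, and all $n$ and $x$,
$$\mathrm{TV}(P_\star^n(x,\cdot),\Pi)\le cr^nV_0(x),\qquad P_\star^nV_0(x)\le cr^nV_0(x)+c.\tag{4}$$
For irreducible aperiodic chains, these bounds follow from geometric drift towards a small set (Meyn and Tweedie, 2009, Ch. 15).

### 3.2 Algorithm

**Iteration:** Fix $X_0=x_0$ and $w_1\in\mathcal W$. For $t\ge1$, draw a fresh subsample $\mathcal S_t$ and set
$$X_t\sim P_{w_t}(X_{t-1},\cdot),\qquad w_{t+1}=\operatorname{proj}_{\mathcal W}\big(w_t-\gamma_t\,g(w_t,X_t,\mathcal S_t)\big).$$
Let $\mathbb P_T$ be the law of $(X_1,\dots,X_T)$. Let $\mathbb Q_T$ be the corresponding law for the $P_\star$ chain started at $x_0$.

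**Choice of kernel:** We verify our assumptions for two families of $\pi_w$-invariant kernels $\kappa_w$. Their full-data version is denoted $\kappa_\star$.

- A *lazy Metropolis–Hastings* kernel draws a proposal $\vartheta$ from a law that depends on the position $\theta$ but not on $w$. It accepts with half the usual probability.
- A *conditional* kernel draws an auxiliary variable $Z$ given $\theta$, again without reference to $w$. It then draws from $\pi_w(\cdot\mid Z)\propto e^{h_w}\pi(\cdot\mid Z)$. Random-scan Gibbs sampling is an example.

**Original scheme:** The state consists of the positions of $K$ chains, which are also the evaluation points, and $P_w=\kappa_w^{\otimes K}$. This is the algorithm of Chen and Campbell (2024).

**Proposal scheme:** We run one lazy Metropolis–Hastings chain and take $K=2$. The state holds the new position and two evaluation points. With probability $p\in(0,1]$, these are the previous position and the proposal, whether or not it was accepted. Otherwise both equal the previous position, so that $g=0$. The update now reduces the squared error in the log acceptance ratio.

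**Complexity:** An iteration of the proposal scheme uses $O(M+pS)$ likelihood evaluations on average. This is $O(M)$ when $S=N$ and $p=M/N$.

### 3.3 Convergence Analysis

Proofs are in Appendix A. We begin with the case where an exact coreset exists, but do not require it to be unique.

**Assumption 3.1 (Exact coreset).** The set $\mathcal W^\star=\{w\in\mathcal W:h_w\text{ is constant}\}$ is nonempty.

Write $D(w)=\operatorname{dist}(w,\mathcal W^\star)^2$ and $D_t=D(w_t)$. We exclude the trivial case $\mathcal W^\star=\mathcal W$.

**Assumption 3.2 (Relative gradient noise).** There exist $L>0$ and $\sigma\ge0$ such that, for all $w\in\mathcal W$ and all $x$, with $X'\sim P_w(x,\cdot)$, the quantities $e(w,x)$ and $\mathbb EG(X')$ are finite and
$$\mathbb E\|g(w,X',\mathcal S)\|^2\le L\,e(w,x)+\sigma^2,\qquad \mathbb E\,G(X')^2\preceq L\,\mathbb E\,G(X').$$

The hypotheses of (2) imply Assumption 3.2 with $L=\bar\lambda/\lambda$. It also holds whenever $\|G\|\le L$, $e$ is finite, and the subsampling variance is at most $\sigma^2$.

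**Assumption 3.3 (Kernel sensitivity).** There exists $0<C<\infty$ such that, for all $w\in\mathcal W$ and all $x$,
$$\mathrm{KL}\big(P_w(x,\cdot)\,\|\,P_\star(x,\cdot)\big)\le C\,e(w,x).$$

Assumption 3.3 says that an error which changes the next transition is visible at the evaluation points. It is not a mixing condition: it holds for a kernel that never moves. It follows from (1) whenever the left side is uniformly $O(\|w-w^\star\|^2)$. Proposition 3.8 verifies it directly.

Mixing enters only through $P_\star$. Call a state $x$ *$(n,\lambda)$-informative* if
$$\frac1n\sum_{s=1}^nP_\star^s v_w(x)\ge\lambda D(w)\quad\text{for all }w\in\mathcal W .$$
When $P_\star$ is ergodic, let $\lambda_\pi=\inf_{w\in\mathcal W\setminus\mathcal W^\star}\Pi(v_w)/D(w)$. In the original scheme, $\Pi(v_w)=\operatorname{Var}_\pi(h_w)$. Proposition 3.9 shows that $\lambda_\pi>0$ whenever $\mathcal W$ is a polyhedron.

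**Theorem 3.4 (Full-data gradients).** Suppose Assumptions 3.1–3.3 hold with $\sigma=0$, and $\gamma_t=\gamma\le1/L$.

(a) With no mixing assumption,
$$\mathrm{KL}(\mathbb P_\infty\|\mathbb Q_\infty)\le CD_1/\gamma .$$

(b) If $P_\star$ is ergodic, the law of $(X_t,X_{t+1},\dots)$ converges in total variation to that of the stationary full-data chain. Every strong law and central limit theorem for an ergodic average of that chain holds for Coreset MCMC, with the same limit.

(c) If also $\lambda_\pi>0$, there is an $n$ for which the $(n,\lambda_\pi/2)$-informative states have $\Pi$-probability at least $1/2$. For any such $n$, almost surely,
$$\limsup_{t\to\infty}\frac{\log D_t}{t}\le-\frac{\gamma\lambda_\pi}{8\,(2+(\gamma Ln)^2)} .$$

(d) If every state is $(n,\lambda)$-informative and $\mathcal W$ has diameter $R<\infty$, then
$$\mathbb ED_t\le D_1\exp\Big(-\frac{\gamma\lambda\, n\lfloor (t-1)/n\rfloor}{2\,(2+(\gamma Ln)^2+nLCR^2)}\Big).$$

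Part (c) gives linear convergence even when the full-data chain mixes arbitrarily slowly in the tails. The exponent involves neither $C$ nor the mixing of any other kernel.

Subsampling noise keeps perturbing the chain, so we now ask the full-data chain to return from the tails.

**Assumption 3.5 (Full-data mixing).** There exist $n\in\mathbb N$, $\lambda\in(0,L]$, $b<\infty$ and a function $V\ge1$ such that:

1. $P_\star^nV\le V/4+2$;
2. every $x$ with $V(x)\le20$ is $(n,\lambda)$-informative;
3. $P_wV\le bV$ for all $w\in\mathcal W$.

The numerical constants only fix a normalization of $V$. The third condition allows $P_w$ to increase $V$ by any fixed factor. The mixing condition in (1) implies Assumption 3.5 with $n=1$ and $V\equiv1$. In contrast to (1), Assumption 3.5 asks for information under one kernel, on one sublevel set, on average over $n$ steps, and only about distance to $\mathcal W^\star$.

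**Theorem 3.6 (Subsampled gradients).** Suppose Assumptions 3.1–3.3 and 3.5 hold with $\sigma>0$, and $\mathcal W$ has diameter $R<\infty$. Let
$$\lambda_0=\frac{\lambda}{128\,(3+nLCR^2)} .$$
There exists $\bar\gamma>0$, depending only on the constants above and $V(x_0)$, such that if $\gamma_1\le\bar\gamma$, then
$$\mathbb ED_t\le3\Big(D_1+\frac{\gamma_1\sigma^2}{\lambda_0}\Big)\rho_{\lambda_0}(0,t)+40\,\sigma^2\sum_{\tau=1}^{t-1}\gamma_\tau^2\rho_{\lambda_0}(\tau,t).$$
In particular, $\mathbb ED_t\to0$ if $\gamma_t\to0$ and $\sum_t\gamma_t=\infty$. If $\gamma_t=2/(\lambda_0(t+t_0))$ with $t_0$ large enough, then $\mathbb ED_t=O(1/t)$ and $\mathrm{KL}(\mathbb P_T\|\mathbb Q_T)=O(\log T)$.

The next result uses neither an exact coreset nor mixing.

**Theorem 3.7 (Inexact coresets).** Suppose Assumptions 3.2 and 3.3 hold, and $\gamma_t=\gamma\le1/L$. For every $u\in\mathcal W$ and every $T$,
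$$\mathrm{KL}(\mathbb P_T\|\mathbb Q_T)\le4C\Big(\frac{\|w_1-u\|^2}{\gamma}+T\gamma\sigma^2\Big)+\log\mathbb E_{\mathbb Q_T}\exp\Big(8C\sum_{t=1}^Tv_u(X_t)\Big).$$

The last term measures the error of the comparison coreset $u$ along the *full-data* chain. For an application, suppose $\sup_xv_u(x)\le\epsilon^2$, $\|w_1-u\|\le R$ and $\gamma=R/(\sigma\sqrt T)\le1/L$. Suppose also that an estimator $\hat f_T$ of $\pi(f)$ satisfies $\mathbb E_{\mathbb Q_T}\exp(T(\hat f_T-\pi(f))^2/s^2)\le e$. Then (3) shows that, under Coreset MCMC,
$$\mathbb E(\hat f_T-\pi(f))^2\le s^2\Big(\frac1T+\frac{8CR\sigma}{\sqrt T}+8C\epsilon^2\Big).$$

It remains to verify the assumptions. For a proposal $\vartheta$ from $\theta$, write $\delta=h_w(\vartheta)-h_w(\theta)$. The bounds $B$ below are uniform in the state and in $w\in\mathcal W$.

**Proposition 3.8.** Assumption 3.3 holds in each of the following cases.

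(i) The proposal scheme, in any model, with $C=3/(2p)$.

(ii) The original scheme with a lazy Metropolis–Hastings kernel and $|\delta|\le B$, with $C=3Ke^B$.

(iii) The original scheme with a lazy Metropolis kernel on $\mathbb R^d$ whose proposal is $\theta+\varepsilon$, with $\varepsilon$ symmetric and independent of $\theta$. If $|f(\theta+\varepsilon)+f(\theta-\varepsilon)-2f(\theta)|\le B$ for $f=\log\pi$ and $f=\log\pi_w$, then $C=15Ke^{4B}$.

(iv) The original scheme with a conditional kernel, where $h_w$ has oscillation at most $B$ under each $\pi(\cdot\mid Z)$, with $C=Ke^B/2$.

In case (iii), suppose the Hessians are bounded in norm by $\Lambda$ and $\|\varepsilon\|\le\Lambda^{-1/2}$. Then $B=1$, and $C$ does not depend on $N$, $M$ or $d$.

**Proposition 3.9.** For either scheme, suppose Assumptions 3.1–3.3 hold, $\mathcal W$ is a polyhedron, and $\kappa_\star$ is ergodic. Then $P_\star$ is ergodic and $\lambda_\pi>0$. Suppose further that $\kappa_\star$ is geometrically ergodic with function $V_0$, and that $\kappa_wV_0\le bV_0$ for all $w\in\mathcal W$. Then Assumption 3.5 holds with $\lambda=\lambda_\pi/2$.

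**Corollary 3.10.** Suppose an exact coreset exists and $\mathcal W$ is a polyhedron.

(a) Suppose the $\ell_i$ and $\mathcal W$ are bounded, and use the original scheme with either family of kernels. If $\kappa_\star$ is ergodic, Theorem 3.4(a)–(c) applies with $S=N$. If $\kappa_\star$ is geometrically ergodic, Theorem 3.6 applies for every $S$.

(b) Suppose $\Theta=\mathbb R^d$, the $\ell_i$ are continuous, and $\pi_0$ has a positive continuous density. Fix any $L>0$, and use the proposal scheme with $S=N$ and any $p$. Draw $\vartheta$ uniformly from a ball of fixed radius about $\theta$, and reset it to $\theta$ if $\sum_{m\le M}(\ell_m(\vartheta)-\ell_m(\theta))^2>2L$. Then Theorem 3.4(a)–(c) applies with no further assumption.

### 3.4 Intuition from Representative Models

**Effect of heavy tails:** Consider binary data $y_i$ with $\ell_i(\theta)=y_i\theta-\log(1+e^\theta)$, a standard Cauchy prior, and $\mathcal W=\{w\ge0:\sum_mw_m\le N\}$. An exact coreset exists as soon as the coreset contains both labels. For random-walk kernels, both bounds in (1) fail: $G$ degenerates in the tails, and it is unbounded when two chains are far apart. A common geometric drift condition also fails, because the target at $w=0$ is the Cauchy prior (Mengersen and Tweedie, 1996). Nevertheless, Theorems 3.4(a)–(c) and 3.6 apply to the proposal scheme; see Appendix B.

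**Effect of coreset size:** Let $\ell_i(\theta)=y_i^\top\theta$ and $\pi_0=\mathcal N(0,s^2I_d)$, and use independent draws in the original scheme. When $s^2=1/(N+1)$ and $\sum_mw_m=N$, this is the Gaussian location example of Chen and Campbell (2024), with the common quadratic term moved into the prior. The matrix $\mathbb EG$ has rank at most $d$, so (1) fails for $M>d$. Our assumptions hold for every $M$ admitting an exact coreset, with $C=K/2$. For $\mathcal W=\mathbb R^M$, Appendix B shows that
$$\frac{CD_1}{2\gamma}\le\mathrm{KL}(\mathbb P_\infty\|\mathbb Q_\infty)\le\frac{CD_1}{\gamma}.$$
Theorem 3.4(a) is therefore sharp within a factor of two.

**Effect of the evaluation points:** Mixing of $P_\star$ gives no useful finite-time bound without some control of sensitivity. Take $\Theta=\{0,1\}$ with a uniform prior, $M=1$, $\ell_1(\theta)=-\theta$, $\ell_2(\theta)=\theta$, and all other $\ell_i=0$. Let $\mathcal W=[0,N]$ and $w_1=N$, so that $w^\star=0$. The lazy Metropolis kernel that proposes a flip mixes in one step on the full data.

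Start all chains of the original scheme at $0$. The gradient vanishes until one of them moves, so for any learning rates,
$$\Pr(w_t=N)\ge1-tKe^{-N}/2 .$$
The proposal scheme with $S=N$ and $p=1$ instead has $g=w/2$. With $\gamma=1/L=2$, it reaches $w^\star$ in one iteration.

## 4 CONCLUSION

Convergence of Coreset MCMC can be deduced from the mixing of the full-data chain. The same argument controls the law of the draws and gives a guarantee for inexact coresets.

Our hypotheses do not formally contain those of (2). We add Assumption 3.3, Theorem 3.6 requires bounded weights, and (2) has better constants when (1) holds. We have not verified Assumption 3.3 for slice samplers or gradient-based proposals, and we do not analyze ADAM. Without an exact coreset, our guarantee covers the trajectory but not the limit of the weights.

## A PROOFS

### A.1 Preliminary Results

Let $\mathcal F_t$ be generated by $(X_j,\mathcal S_j)_{j\le t}$, and write $\mathbb E_t$ for expectation given $\mathcal F_t$. Both $w_t$ and $e_t:=e(w_t,X_{t-1})$ are $\mathcal F_{t-1}$-measurable.

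Assumption 3.2 gives $(\mathbb EG)^2\preceq\mathbb EG^2\preceq L\,\mathbb EG$, so $\mathbb EG\preceq LI$ after any transition. Under Assumption 3.1, put $z=w-\operatorname{proj}_{\mathcal W^\star}w$. Then
$$v_w=z^\top Gz,\qquad v_w^2\le D(w)\,z^\top G^2z,\qquad e(w,x)\le LD(w).\tag{5}$$
Assumption 3.3 gives $P_{w^\star}=P_\star$ for $w^\star\in\mathcal W^\star$. Hence the matrix inequality in Assumption 3.2 also holds for $P_\star$.

**Lemma A.1.** Suppose Assumption 3.2 holds and $\gamma_t\le1/L$. For every $u\in\mathcal W$,
$$\mathbb E_{t-1}\|w_{t+1}-u\|^2\le\|w_t-u\|^2-\tfrac12\gamma_te_t+2\gamma_t\mathbb E_{t-1}v_u(X_t)+\gamma_t^2\sigma^2.\tag{6}$$
If Assumption 3.1 also holds, then
$$\mathbb E_{t-1}D_{t+1}\le D_t-\gamma_te_t+\gamma_t^2\sigma^2.\tag{7}$$

*Proof.* Averaging over the subsample gives
$$\mathbb E_{\mathcal S}\,(w-u)^\top g(w,x,\mathcal S)=\langle h_w-h_u,h_w\rangle_x=v_w(x)-\langle h_u,h_w\rangle_x .$$
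Projection is nonexpansive and $\gamma_tL\le1$, so
$$\mathbb E_{t-1}\|w_{t+1}-u\|^2\le\|w_t-u\|^2-\gamma_te_t+2\gamma_t\mathbb E_{t-1}\langle h_u,h_{w_t}\rangle_{X_t}+\gamma_t^2\sigma^2 .$$
For (6), use $\langle h_u,h_w\rangle_x\le v_u(x)+v_w(x)/4$. For (7), take $u=\operatorname{proj}_{\mathcal W^\star}w_t$, for which the covariance vanishes. ∎

**Lemma A.2.** Suppose Assumption 3.3 holds, and let $1\le n\le\infty$. Given $\mathcal F_s$, the KL divergence of the next $n$ states from those of the $P_\star$ chain started at $X_s$ is at most $C\,\mathbb E_s\sum_{t=s+1}^{s+n}e_t$.

*Proof.* Equip the reference chain with independent subsamples too. The weights are deterministic functions of earlier states and subsamples. By the chain rule, the joint divergence equals
$$\mathbb E_s\sum_{t=s+1}^{s+n}\mathrm{KL}\big(P_{w_t}(X_{t-1},\cdot)\,\|\,P_\star(X_{t-1},\cdot)\big).$$
Apply Assumption 3.3 and marginalize out the subsamples. The case $n=\infty$ follows because the divergence on the infinite path space is the increasing limit of the finite-horizon divergences. ∎

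The next lemma transfers information from the full-data chain to the adaptive chain.

**Lemma A.3.** Suppose Assumptions 3.1–3.3 hold. Put
$$w=w_{s+1},\qquad D=D(w),\qquad\gamma=\gamma_{s+1},\qquad A=\mathbb E_s\sum_{t=s+1}^{s+n}e_t .$$
For $1\le j\le n+1$,
$$\mathbb E_s\|w_{s+j}-w\|^2\le(j-1)\gamma^2(LA+n\sigma^2).\tag{8}$$
If $X_s$ is $(n,\lambda)$-informative, then
$$\tfrac12n\lambda D\le\big(2+(\gamma Ln)^2+nLCD\big)A+Ln^3\gamma^2\sigma^2.\tag{9}$$

*Proof.* Each update moves the weights by at most $\gamma\|g\|$. Cauchy–Schwarz and Assumption 3.2 give (8).

For (9), assume $D>0$ and let $Y=\sum_{t=s+1}^{s+n}v_w(X_t)$, with $w$ held fixed. We have
$$v_w\le2v_{w_t}+2(w_t-w)^\top G\,(w_t-w).$$
Since $w_t$ is $\mathcal F_{t-1}$-measurable and $\mathbb E_{t-1}G(X_t)\preceq LI$, summing (8) yields
$$\mathbb E_sY\le2A+Ln^2\gamma^2(LA+n\sigma^2).\tag{10}$$

Let $\mathbb E^\star$ denote expectation when the block is drawn from $P_\star$. Then $\mathbb E^\star Y\ge n\lambda D$. By Cauchy–Schwarz, (5) and Assumption 3.2, we also have $\mathbb E^\star Y^2\le nLD\,\mathbb E^\star Y$. With $a=1/(nLD)$, it follows that
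$$-\log\mathbb E^\star e^{-aY}\ge\mathbb E^\star(1-e^{-aY})\ge a\,\mathbb E^\star Y-\tfrac12a^2\,\mathbb E^\star Y^2\ge\tfrac12a\,n\lambda D .$$
By (3) with $F=-aY$ and Lemma A.2, the left side is at most $CA+a\,\mathbb E_sY$. Divide by $a$ and use (10). ∎

**Lemma A.4.** Suppose Assumptions 3.1–3.3 hold, $P_\star$ is ergodic, and $\lambda_\pi>0$. A state $x$ is $(n,\lambda_\pi/2)$-informative whenever
$$\frac1n\sum_{s=1}^n\mathrm{TV}(P_\star^s(x,\cdot),\Pi)\le\frac{\lambda_\pi}{4L}.$$

*Proof.* Fix $w\notin\mathcal W^\star$ and let $F=v_w/D(w)$. Integrating (5) and Assumption 3.2 against $\Pi$ gives $\Pi(F^2)\le L\,\Pi(F)<\infty$. Since $\min(F,L)\ge F-F^2/(4L)$, we get $\Pi(\min(F,L))\ge3\lambda_\pi/4$. Replacing $\Pi$ by $\frac1n\sum_sP_\star^s(x,\cdot)$ lowers this expectation by at most $\lambda_\pi/4$. ∎

### A.2 Proof of Theorem 3.4

**(a)** Summing (7) gives $\sum_t\mathbb Ee_t\le D_1/\gamma$. Apply Lemma A.2.

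**(b)** Let $\mathbb P^{(s)}$ be the law of the process that follows the algorithm for $s$ steps and uses $P_\star$ afterwards. By the argument of Lemma A.2,
$$\mathrm{KL}(\mathbb P_\infty\|\mathbb P^{(s)})\le C\sum_{t>s}\mathbb Ee_t,$$
which tends to $0$ as $s\to\infty$. For fixed $s$, ergodicity and dominated convergence show that the law of $X_t$ under $\mathbb P^{(s)}$ tends to $\Pi$ in total variation. Hence the law of $(X_t,X_{t+1},\dots)$ under $\mathbb P^{(s)}$ tends to the stationary path law. Pinsker's inequality and the triangle inequality prove the first claim.

Deleting finitely many terms changes neither the almost sure limit of an ergodic average nor its limit law at scale $T^{-1/2}$. This proves the second claim.

**(c)** Let $\mathcal C$ be the set of $(n,\lambda_\pi/2)$-informative states. By Lemma A.4, $\Pi(\mathcal C)\to1$ as $n\to\infty$. Fix $n$ with $\Pi(\mathcal C)\ge1/2$, fix $j\in\{0,\dots,n-1\}$, and put $s_k=j+kn$. By (7) and (9),
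$$\mathbb E_{s_k}D_{s_{k+1}+1}\le(1-q_k)D_{s_k+1},\qquad q_k=\frac{\gamma n\lambda_\pi\,\mathbf 1\{X_{s_k}\in\mathcal C\}}{4\,(2+(\gamma Ln)^2+nLCD_{s_k+1})}.$$
Here $q_k<1$ because $\lambda_\pi\le L$. Thus $D_{s_k+1}/\prod_{i<k}(1-q_i)$ is a nonnegative supermartingale. For an almost surely finite random variable $Z$, it follows that
$$D_{s_k+1}\le Z\exp\Big(-\sum_{i<k}q_i\Big)\quad\text{for all }k.\tag{11}$$

The stationary full-data chain observed every $n$ steps is ergodic, so it visits $\mathcal C$ with frequency $\Pi(\mathcal C)$. This event is invariant under the shift by $n$ steps. By part (b), $(X_{s_k})_k$ has the same visit frequency almost surely.

By (11), $D_{s_k+1}$ is bounded. Therefore $\sum_iq_i=\infty$, and (11) gives $D_{s_k+1}\to0$. Consequently,
$$\frac1k\sum_{i<k}q_i\to\frac{\gamma n\lambda_\pi\,\Pi(\mathcal C)}{4\,(2+(\gamma Ln)^2)} .$$
Substitute this into (11), divide by $n$, and take the maximum over $j$.

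**(d)** Apply (7) and (9), with $D\le R^2$, to each complete block of $n$ steps. On the remaining steps, $\mathbb ED_t$ is nonincreasing by (7). ∎

### A.3 Proof of Theorem 3.6

Constants in $O(\cdot)$ depend only on $n,\lambda,b,L,C,R,\sigma$ and $V(x_0)$. We decrease $\bar\gamma$ finitely many times, starting from
$$n^2L\bar\gamma\le1,\qquad 2\bar\gamma\sigma^2/\lambda_0\le R^2,\qquad 8\lambda_0n\bar\gamma\le1/6 .$$
Block $k\ge0$ consists of times $kn+1,\dots,(k+1)n$. Put $a_k=\gamma_{kn+1}$ and define
$$U_k=\Big(D_{kn+1}+\frac{2a_k\sigma^2}{\lambda_0}\Big)V(X_{kn})^{8\lambda_0na_k}.$$

Fix $k$, condition on $\mathcal F_{kn}$, and abbreviate
$$\gamma=a_k,\qquad\beta=8\lambda_0n\gamma,\qquad c=2\gamma\sigma^2/\lambda_0,\qquad\nu=n\gamma^2\sigma^2,$$
so that $\beta c=16\nu$. Let $D$ and $A$ be as in Lemma A.3 with $s=kn$. Put $D'=D_{(k+1)n+1}$, $J=D+c\le2R^2$, and
$$\Delta=\max\Big\{\log\frac{V(X_{(k+1)n})}{V(X_{kn})},\,-2\Big\},\qquad\Xi=e^{\beta\Delta}-1 .$$
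Since $a_{k+1}\le a_k$ and $V\ge1$,
$$U_{k+1}\le V(X_{kn})^\beta H,\qquad H:=(D'+c)e^{\beta\Delta}=D'+c+J\,\Xi+(D'-D)\,\Xi.\tag{12}$$

**Step 1: change in the drift function.** Under the full-data chain, Assumption 3.5 bounds the expectation of $e^\Delta$ by
$$\tfrac14+2/V(X_{kn})+e^{-2}.$$
This is at most $e^\zeta$, where $\zeta=-1/2$ if $V(X_{kn})>20$ and $\zeta=1$ otherwise. By (3) and Lemma A.2, the algorithm satisfies $\mathbb E\Delta\le CA+\zeta$.

We also have $\Delta\ge-2$ and $\mathbb Ee^\Delta\le b^n+1$. Since $\beta\le1/6$, Taylor's theorem gives
$$\mathbb E\,\Xi\le\beta(CA+\zeta)+O(\gamma^2),\qquad\mathbb E\,\Xi^2=O(\gamma^2),\qquad\mathbb E|\Xi|^3=O(\gamma^3).\tag{13}$$

**Step 2: the cross term.** Let $\omega=\|w_{(k+1)n+1}-w_{kn+1}\|\le R$. Then $|D'-D|\le2\sqrt D\,\omega+\omega^2$. Moreover,
$$2\sqrt D\,\omega|\Xi|\le\frac{\omega^2}{4n}+4nD\,\Xi^2,\qquad\omega^2|\Xi|\le\frac{\omega^2}{4n}+16n^2R^2|\Xi|^3 .$$
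The second bound follows by separating the cases $|\Xi|\le1/(4n)$ and $|\Xi|>1/(4n)$. By (8), $\mathbb E\omega^2/(2n)\le\gamma^2LA/2+\nu/2$. Since $\sigma>0$, the $O(\gamma^3)$ term is at most $\nu/2$ for small $\bar\gamma$. Therefore
$$\mathbb E[(D'-D)\Xi]\le\tfrac12\gamma^2LA+\nu+O(\gamma^2)J.\tag{14}$$

**Step 3: regular blocks.** Call block $k$ *regular* if $a_{k+1}\ge a_k/2$. For such a block, (7) gives $\mathbb ED'\le D-\gamma A/2+\nu$. Since $\lambda\le L$, we have $\lambda_0nCR^2\le1/128$, and so $J\beta CA\le\gamma A/8$. Take $\bar\gamma$ small enough that $\gamma L/2\le1/8$ and the $O(\gamma^2)J$ terms total at most $\beta J/4$. Then (12)–(14) yield
$$\mathbb EH\le\big(1+\beta(\zeta+\tfrac14)\big)J-\tfrac14\gamma A+2\nu.\tag{15}$$

If $V(X_{kn})>20$, then $2\nu=\beta c/8\le\beta J/8$. Hence (15) gives $\mathbb EH\le(1-\beta/8)J$.

Otherwise $X_{kn}$ is informative. Since $n^2L\gamma\le1$, inequality (9) gives $A\ge64\lambda_0nD-n\gamma\sigma^2$. Equivalently, $\gamma A/4\ge2\beta D-\nu/4$. Substituting this and $D=J-c$ into (15) gives
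$$\mathbb EH\le(1-\tfrac34\beta)J+2\beta c+\tfrac94\nu\le(1-\beta/8)J+34.25\,\nu .$$
In this case $34.25\,V(X_{kn})^\beta\le35$ for small $\bar\gamma$. Thus every regular block satisfies
$$\mathbb E_{kn}U_{k+1}\le e^{-\lambda_0na_k}U_k+35\,na_k^2\sigma^2.\tag{16}$$

**Step 4: the other blocks.** In any block, $\mathbb ED'\le D+\nu$ by (7), and $A\le nLR^2$ by (5). Also $\gamma^2=O(\gamma)c=O(\gamma)J$. Equations (12)–(14) therefore give $\mathbb EH\le(1+O(\gamma))J$. So (16) holds with an additional factor $e^{O(a_k)}$ on $U_k$.

The learning rate at least halves after each irregular block. The sum of $a_k$ over these blocks is thus at most $2\gamma_1$, and the additional factors multiply to $e^{O(\gamma_1)}$.

**Step 5: iteration.** Unrolling the recursion gives
$$\mathbb EU_k\le e^{O(\gamma_1)}\Big[U_0e^{-\lambda_0n\sum_{i<k}a_i}+35\sigma^2\sum_{j<k}na_j^2\,e^{-\lambda_0n\sum_{j<i<k}a_i}\Big],$$
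where $U_0\le e^{O(\gamma_1)}(D_1+2\gamma_1\sigma^2/\lambda_0)$. For $t$ in block $k$, inequality (7) gives
$$\mathbb ED_t\le\mathbb EU_k+\sigma^2\sum_{\tau=kn+1}^{t-1}\gamma_\tau^2 .$$

We now convert block sums to sums over times. The quantity $na_i$ is at least the sum of the learning rates in block $i$. For $j\ge1$, the quantity $na_j^2$ is at most the sum of the squared learning rates in block $j-1$. Changing the range of a sum in an exponent by at most $3n$ terms costs a factor $e^{O(\gamma_1)}$. Treating $j=0$ separately, we obtain
$$\mathbb ED_t\le e^{O(\gamma_1)}\Big[\Big(D_1+\frac{2\gamma_1\sigma^2}{\lambda_0}+35n\gamma_1^2\sigma^2\Big)\rho_{\lambda_0}(0,t)+35\sigma^2\sum_{\tau<t}\gamma_\tau^2\rho_{\lambda_0}(\tau,t)\Big].$$
The stated bound follows for small $\bar\gamma$.

Telescoping shows that $\sum_{\tau<t}\gamma_\tau\rho_{\lambda_0}(\tau,t)\le e^{\lambda_0\gamma_1}/\lambda_0$. If $\sum_t\gamma_t=\infty$, each fixed term of this sum tends to zero. If also $\gamma_t\to0$, it follows that $\mathbb ED_t\to0$.

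For the harmonic schedule, $\rho_{\lambda_0}(\tau,t)\le((\tau+1+t_0)/(t+t_0))^2$, which gives $\mathbb ED_t=O(1/t)$. Finally, Lemma A.2 and (5) give $\mathrm{KL}(\mathbb P_T\|\mathbb Q_T)\le CL\sum_{t\le T}\mathbb ED_t=O(\log T)$. ∎

### A.4 Proof of Theorem 3.7

Define $\Phi_T=0$ and $\Phi_{t-1}=\log P_\star\exp(8Cv_u+\Phi_t)$. These functions are nonnegative, and $\Phi_0(x_0)$ is the last term in the theorem. We may assume it is finite. By (3) and Assumption 3.3,
$$\mathbb E_{t-1}\big[8Cv_u(X_t)+\Phi_t(X_t)\big]\le Ce_t+\Phi_{t-1}(X_{t-1}).$$
Let $d_t=\|w_t-u\|^2$. Multiply (6) by $4C/\gamma$, add the preceding inequality, and cancel the finite quantity $Ce_t$. The result is
$$Ce_t+\mathbb E_{t-1}\Big[\Phi_t(X_t)+\frac{4C}{\gamma}d_{t+1}\Big]\le\Phi_{t-1}(X_{t-1})+\frac{4C}{\gamma}d_t+4C\gamma\sigma^2 .$$
By induction, all terms have finite expectation. Take expectations, sum over $t\le T$, and apply Lemma A.2. ∎

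### A.5 Proof of Proposition 3.8

Let $\alpha,\alpha_\star\le1/2$ be the acceptance probabilities for a given proposal under $\pi_w$ and $\pi$, and let $\bar\alpha$ be their maximum. Either both vanish, or $|\log(\alpha/\alpha_\star)|\le|\delta|$. The KL divergence between the two acceptance decisions is
$$\Big[\alpha\log\frac{\alpha}{\alpha_\star}-\alpha+\alpha_\star\Big]+\Big[(1-\alpha)\log\frac{1-\alpha}{1-\alpha_\star}+\alpha-\alpha_\star\Big].$$
The first bracket is at most $\bar\alpha\delta^2/2$ by Taylor's theorem. The second is at most $(\alpha-\alpha_\star)^2/(1-\alpha_\star)\le2\bar\alpha^2\delta^2\le\bar\alpha\delta^2$. By data processing, the divergence of one transition is at most
$$\tfrac32\,\mathbb E[\bar\alpha\delta^2],\tag{17}$$
where the expectation is over the proposal.

**(i)** Here $e(w,x)=\frac p2\mathbb E\delta^2$, while (17) is at most $\frac34\mathbb E\delta^2$.

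For the original scheme, let $s_k^2$ be the variance of $h_w$ under $\kappa_w(\theta_k,\cdot)$. The chains step independently, so $e(w,x)\ge\frac1K\sum_ks_k^2$, and their KL divergences add. It therefore suffices to bound the divergence for chain $k$ by $(C/K)s_k^2$.

A lazy chain moves with probability at most $1/2$. By Cauchy–Schwarz, the squared mean of the increment of $h_w$ is then at most half its second moment. Thus
$$s_k^2\ge\tfrac12\mathbb E[\alpha\delta^2].\tag{18}$$

**(ii)** Combine $\bar\alpha\le e^B\alpha$ with (17) and (18).

**(iii)** Use subscripts $\pm$ for the proposals $\theta\pm\varepsilon$. The hypothesis gives $|\delta_++\delta_-|\le2B$ and $\max(\alpha_+,\alpha_-)\ge e^{-B/2}/2$.

If $|\delta_+|\le4B$ or $\alpha_+\ge e^{-B/2}/2$, then $\bar\alpha_+\le e^{4B}\alpha_+$. Otherwise, $|\delta_-|\ge|\delta_+|/2$ and $\alpha_-\ge e^{-B/2}/2$. In either case,
$$\bar\alpha_+\delta_+^2\le e^{4B}\alpha_+\delta_+^2+4e^{B/2}\alpha_-\delta_-^2 .$$
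Symmetry of $\varepsilon$ gives $\mathbb E[\bar\alpha\delta^2]\le5e^{4B}\mathbb E[\alpha\delta^2]$. Apply (17) and (18).

**(iv)** Given $Z$, let $f$ be $h_w$ centred under $\pi_w(\cdot\mid Z)$, so that $|f|\le B$. With expectations taken under this law,
$$\mathrm{KL}\big(\pi_w(\cdot\mid Z)\,\|\,\pi(\cdot\mid Z)\big)=\log\mathbb Ee^{-f}\le\mathbb E(e^{-f}-1+f)\le\tfrac12e^B\,\mathbb Ef^2 .$$
Average over $Z$, then use data processing and the law of total variance. ∎

### A.6 Proofs of Proposition 3.9 and Corollary 3.10

*Proof of Proposition 3.9.* Ergodicity and the bounds (4) pass from $\kappa_\star$ to $P_\star$. For the original scheme, use the function $\sum_kV_0(\theta_k)$ and subadditivity of total variation. For the proposal scheme, use $V_0$ evaluated at the current position, and note that the next state depends only on that position. We keep the name $V_0$ for the extended function, which satisfies $P_wV_0\le bV_0$.

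The matrix $\Sigma=\Pi(G)$ is finite, and its null space is $\{a:\ell_a\text{ is constant}\}$. This is immediate for the original scheme. For the proposal scheme, $a^\top\Sigma a=0$ implies that $\ell_a$ almost surely does not change along the stationary chain. Ergodicity then makes it constant.

Hence $\mathcal W^\star=\{w\in\mathcal W:\Sigma^{1/2}(w-w^\star)=0\}$ for any $w^\star\in\mathcal W^\star$. Hoffman's (1952) bound states that the distance to a nonempty polyhedron is at most a constant times the norm of the constraint violations. For $w\in\mathcal W$, it gives
$$D(w)\le c'\|\Sigma^{1/2}(w-w^\star)\|^2=c'\,\Pi(v_w)$$
for some $c'<\infty$. Thus $\lambda_\pi>0$.

Under (4), set $V=1+V_0/c$. Then $P_\star^nV\le2+cr^nV\le2+V/4$ for large $n$, and $P_wV\le\max(b,1)V$. On $\{V\le20\}$, the total variation bound in (4) is uniform. Lemma A.4 therefore makes all these states $(n,\lambda_\pi/2)$-informative for large $n$. ∎

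*Proof of Corollary 3.10.* Write $G=F^\top F$ and $\mathbb E_{\mathcal S}\,g=F^\top f$, where $F$ and $f$ contain the centred values of $(\ell_m)_{m\le M}$ and $h_w$, divided by $\sqrt{K-1}$. Then $\|\mathbb E_{\mathcal S}\,g\|^2\le\|G\|v_w$. So bounded $G$ and bounded subsampling variance imply Assumption 3.2, with $\sigma=0$ when $S=N$.

(a) Both quantities are bounded. Also, $h_w$ has oscillation at most some $B$, uniformly in $w$. Proposition 3.8(ii) or (iv) gives Assumption 3.3. In the geometric case, $\kappa_wV_0\le e^B\kappa_\star V_0+V_0$, which is at most a constant times $V_0$ by (4). Apply Proposition 3.9.

(b) The reset rule is symmetric in $(\theta,\vartheta)$, so the proposal remains symmetric. It enforces $\|G\|\le L$, and Proposition 3.8(i) gives Assumption 3.3.

By continuity, on every compact set all sufficiently short moves have transition density bounded below. Thus $\kappa_\star$ is Lebesgue-irreducible, and it is aperiodic because it is lazy. An irreducible aperiodic chain with invariant law $\pi$ converges to $\pi$ in total variation from $\pi$-almost every state (Roberts and Rosenthal, 2004, Thm. 4). From any state, the chain makes its first move after a finite time, and that move has a density. Convergence therefore holds from every state. Apply Proposition 3.9. ∎

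## B DETAILS OF THE EXAMPLES

**Binary model:** Use increments $\varepsilon$ uniform on $[-\eta,\eta]$, with no reset. Each $\ell_i$ is 1-Lipschitz, so $\|G\|\le M\eta^2/2$ and the subsampling variance is bounded. Proposition 3.8(i) gives Assumption 3.3.

Both labels occur in the data, so $(\log\pi)'(\theta)\operatorname{sign}(\theta)\le-3/4$ for large $|\theta|$. For $V_0(\theta)=e^{|\theta|/2}$ and large $|\theta|$, pairing $\varepsilon$ with $-\varepsilon$ gives
$$\frac{\kappa_\star V_0(\theta)}{V_0(\theta)}-1\le-\tfrac12\,\mathbb E\Big[\mathbf 1\{\varepsilon>0\}(1-e^{-\varepsilon/2})(1-e^{-\varepsilon/4})\Big]<0 .$$
Bounded intervals are small sets, so $\kappa_\star$ is geometrically ergodic. Finally, $\kappa_wV_0\le e^{\eta/2}V_0$ for every $w$, and Proposition 3.9 applies.

**Gaussian model:** Let $Y=[y_1\ \cdots\ y_M]$. Then $\pi_w=\mathcal N(s^2Yw,s^2I)$ and
$$e(w,x)=s^2\Big\|Yw-\sum_iy_i\Big\|^2=2\,\mathrm{KL}(\pi_w\|\pi).$$
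Assumption 3.3 therefore holds with equality for $C=K/2$.

We have $G=Y^\top\hat\Sigma Y$, where the sample covariance $\hat\Sigma$ of the $K$ draws satisfies $\mathbb E\hat\Sigma=s^2I$ and $\mathbb E\hat\Sigma^2=s^4\frac{K+d}{K-1}I$. Hence Assumption 3.2 holds with $L=s^2\|Y\|^2\frac{K+d}{K-1}$. The subsampling variance is finite and does not depend on $w$ or $x$. When $\mathcal W$ is a polyhedron, every state is $(1,\lambda_\pi)$-informative with $\lambda_\pi>0$.

Now take $\mathcal W=\mathbb R^M$ and $S=N$. Since $e_t\ge\lambda_\pi D_t$, inequality (7) gives $\mathbb ED_t\to0$. Convexity of $D$ gives $D_{t+1}\ge D_t-2\gamma v_{w_t}(X_t)$, so $\sum_t\mathbb Ee_t\ge D_1/(2\gamma)$. There is no subsampling randomness to marginalize, so Lemma A.2 holds with equality. This proves $\mathrm{KL}(\mathbb P_\infty\|\mathbb Q_\infty)\ge CD_1/(2\gamma)$.
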